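\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\itshape A Scaling Proof of the Fractional Legendre Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational problems with fractional derivatives describe systems with
memory. Their second-order necessary condition of Legendre type was stated
by Lazo and Torres, whose proof overlooks the fact that the fractional
derivative of a localized variation does not vanish beyond the support of
the variation. Later proofs for fixed endpoints use Ekeland's principle or
specially adjusted variations. We show that one dilated bump function is
enough. Its fractional derivative is square integrable, so the condition
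follows from a change of variable and the dominated convergence theorem.

\medskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49K05.
\end{abstract}


\section{Introduction}

A derivative of noninteger order depends on the whole past of a function.
This makes fractional calculus \cite{SKM} a natural language for processes
with memory. It entered the calculus of variations through Riewe's work on
nonconservative mechanics \cite{Riewe}, and first-order conditions of
Euler--Lagrange type are now known for many fractional problems \cite{MT}.

Second-order conditions took longer. The classical proof of Legendre's
condition uses a variation that vanishes, together with its derivative,
outside a short interval. Bastos, Ferreira and Torres \cite{BFT} obtained a
fractional Legendre condition in discrete time. Lazo and Torres \cite{LT}
then stated the continuous-time theorem and argued along classical lines,
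with a cubic variation on a short interval. Their proof takes the
fractional derivative of this variation to be zero to the right of the
interval. Bourdin and Ferreira \cite[Section~3.3]{BF} pointed out the flaw,
and showed that no nontrivial function is compactly supported together with
its fractional derivative. They proved the condition, for Caputo problems
with general endpoint constraints, by adapting the proof of the Pontryagin
maximum principle that rests on Ekeland's variational principle
\cite[Theorem~3.2]{BF}.

The simplest earlier proof for fixed endpoints that we know is due to
Yusubov, Yusubov and Mahmudov \cite[Theorem~4.2]{YYM}. They prescribe the
fractional derivative of the variation on a short interval, up to an
unknown constant, recover the variation by fractional integration, and
solve for the constant that restores the final condition. The resulting
variation extends to the final time. Its contribution must therefore be
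estimated both on the short interval and beyond it, and then compared with
the leading term. The same authors also derive the Legendre condition from
a fractional Weierstrass condition \cite{YYM2}.

Here we dispense with the endpoint correction and with this comparison of
terms. We dilate a fixed bump function, so the boundary conditions hold
automatically. Its fractional derivative has a tail, but the tail is
dilated along with the bump. It concentrates at the same point and becomes
part of the leading term. The only estimate needed is that one fixed
function is square integrable.

The ingredients are old. Rescaling a test function about a point is a
standard route to the Legendre and Legendre--Hadamard conditions of integer
order (see \cite{GH}). The cubics of \cite{LT} are themselves dilates of one
profile, and the homogeneity of fractional gradients is used to rescale
test functions in, for example, \cite{KS}. Our contribution is the
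observation that square integrability of the derivative can replace compact
support in the classical argument.

Section~\ref{sec:2} fixes the definitions and the variational problem.
Section~\ref{sec:3} contains the proof of the Legendre condition
(Theorem~\ref{thm:main}). An example is given in Section~\ref{sec:4},
and conclusions in Section~\ref{sec:5}.


\section{The Riemann--Liouville Fractional Derivative}
\label{sec:2}

Throughout, $a<b$ and $0<\alpha<1$. We write $C_c^\infty(c,d)$ for the
smooth functions on $\mathbb{R}$ with compact support in $(c,d)$.

\begin{definition}
The left Riemann--Liouville derivative of order $\alpha$ of a continuous
function $y$ is
\begin{equation}
\label{eq:RL}
{}_aD_x^\alpha y(x)
=\frac{1}{\Gamma(1-\alpha)}\frac{d}{dx}\int_a^x\frac{y(u)}{(x-u)^{\alpha}}\,du,
\end{equation}
wherever it exists. The Caputo derivative of $y$ is
${}_aD_x^\alpha\bigl(y-y(a)\bigr)$.
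\end{definition}

If $\eta\in C_c^\infty(a,\infty)$, the integral in \eqref{eq:RL} equals
$\int_0^\infty s^{-\alpha}\eta(x-s)\,ds$. Differentiating under the integral
sign, we find that ${}_aD_x^\alpha\eta$ coincides with
\begin{equation}
\label{eq:D}
D^\alpha\eta(x):=\frac{1}{\Gamma(1-\alpha)}\int_0^\infty s^{-\alpha}\,\eta'(x-s)\,ds .
\end{equation}
This expression does not involve $a$. For every $\eta\in
C_c^\infty(\mathbb{R})$ it defines a continuous function on $\mathbb{R}$
that vanishes to the left of the support of $\eta$. We need nothing else
from fractional calculus.

Given $L=L(x,y,v)$ in $C^2([a,b]\times\mathbb{R}^2)$, consider
\begin{equation}
\label{eq:J}
J[y]=\int_a^b L\bigl(x,y(x),{}_aD_x^\alpha y(x)\bigr)\,dx,
\qquad y(a)=y_a,\quad y(b)=y_b .
\end{equation}

\begin{definition}
A function $y\in C([a,b])$ is admissible if it satisfies the boundary
conditions and $J[y]$ is defined and finite. An admissible $y^*$ is a weak
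relative minimizer (resp.\ maximizer) if $J[y]\ge J[y^*]$ (resp.\ $\le$) for
all admissible $y$ such that $y-y^*$ and ${}_aD_x^\alpha(y-y^*)$ are
sufficiently small in the supremum norm.
\end{definition}

\begin{remark}
Legendre's condition involves the pointwise values of
$v^*={}_aD_x^\alpha y^*$. In \cite{LT}, $v^*$ is tacitly taken to be
continuous on $[a,b]$: this is what makes the coefficients of the second
variation continuous there. We state the hypothesis explicitly. We also
allow a singularity at $a$, which occurs already for a nonzero constant,
since ${}_aD_x^\alpha 1=(x-a)^{-\alpha}/\Gamma(1-\alpha)$. Discontinuous
$v^*$ are treated in Remarks~\ref{rem:ae} and~\ref{rem:every}.
\end{remark}


\section{The Legendre Condition by Scaling}
\label{sec:3}

As usual, the theorem reduces to a statement about quadratic functionals.

\begin{lemma}
\label{lem}
Let $c<b$ and $P,Q,R\in C([c,b])$. If
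\begin{equation}
\label{eq:form}
\int_c^b\left[P\,(D^\alpha\eta)^2+Q\,\eta\,D^\alpha\eta+R\,\eta^2\right]dx\ge0
\end{equation}
for all $\eta\in C_c^\infty(c,b)$, then $P(c)\ge0$.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$, $\varphi\not\equiv0$,
and put $g=D^\alpha\varphi$. For $t>1$, integration by parts in \eqref{eq:D}
gives
\begin{equation}
\label{eq:tail}
g(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{\varphi(u)}{(t-u)^{1+\alpha}}\,du,
\end{equation}
which is negative and is $O(t^{-1-\alpha})$ as $t\to\infty$. Since $g$ is
continuous, $0<\int_0^\infty g^2\,dt<\infty$.

For $0<h<\min\{1,b-c\}$ take $\eta(x)=h^\alpha\varphi\bigl((x-c)/h\bigr)$.
Replacing $s$ by $hs$ in \eqref{eq:D} shows that
$D^\alpha\eta(x)=g\bigl((x-c)/h\bigr)$. With $x=c+ht$, inequality
\eqref{eq:form} divided by $h$ reads
\begin{equation}
\label{eq:scaled}
\int_0^{(b-c)/h}\left[P(c+ht)\,g^2+h^{\alpha}Q(c+ht)\,\varphi g
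+h^{2\alpha}R(c+ht)\,\varphi^2\right]dt\ge0 .
\end{equation}
The integrand is bounded in absolute value by a fixed multiple of
$g^2+\varphi^2$. Letting $h\to0$, dominated convergence yields
$P(c)\int_0^\infty g^2\,dt\ge0$.
\end{proof}

We can now prove the theorem stated by Lazo and Torres.

\begin{theorem}
\label{thm:main}
Let $0<\alpha<1$ and $L\in C^2([a,b]\times\mathbb{R}^2)$. Let
$y^*\in C([a,b])$ be a weak relative minimizer (resp.\ maximizer) of
\eqref{eq:J}, with $v^*={}_aD_x^\alpha y^*$ continuous on $I$, where $I$ is
either $[a,b]$ or $(a,b]$. Then
\begin{equation}
\label{eq:Legendre}
L_{vv}\bigl(x,y^*(x),v^*(x)\bigr)\ge0\qquad(\text{resp.}\ \le0)
\end{equation}
for all $x\in I$.
\end{theorem}

\begin{proof}
Changing the sign of $L$ if necessary, assume that $y^*$ is a minimizer. Fix
$c\in(a,b)$ and $\eta\in C_c^\infty(c,b)$. Both $\eta$ and $D^\alpha\eta$ are
continuous and vanish on $[a,c]$, and $\eta(b)=0$. Hence $y^*+\epsilon\eta$
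is admissible, and
\[
\epsilon\longmapsto\int_c^b
L\bigl(x,\,y^*+\epsilon\eta,\,v^*+\epsilon D^\alpha\eta\bigr)\,dx
\]
has a local minimum at $0$. For $|\epsilon|\le1$ the arguments of $L$ stay in
a compact set, so we may differentiate twice under the integral sign. The
second derivative at $0$ is nonnegative, and this is \eqref{eq:form} with
\[
P=L_{vv},\qquad Q=2L_{yv},\qquad R=L_{yy},
\]
evaluated at $(x,y^*(x),v^*(x))$. By Lemma~\ref{lem}, $P(c)\ge0$. Thus
$P\ge0$ on $(a,b)$ and, by continuity, on $I$.
\end{proof}

The proof of the theorem is complete. The next two remarks show that the
same variation serves in more general settings, such as those of
\cite{BF,YYM}. We state them for minimizers.

\begin{remark}
\label{rem:ae}
Let $y$ take values in $\mathbb{R}^n$, let the integrand of \eqref{eq:J}
carry a positive weight $w\in L^1(a,b)$, such as $(b-x)^{\beta-1}$ with
$\beta>0$, and let the derivative be of Riemann--Liouville or of Caputo
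type. Assume only that $v^*$ is essentially bounded on $[a',b]$ for each
$a'\in(a,b)$. Then the matrix $L_{vv}(x,y^*(x),v^*(x))$ is positive
semidefinite for almost every $x$.

Indeed, the two derivatives agree on $C_c^\infty(a,b)$. For
$\xi\in\mathbb{Q}^n$ and $c\in(a',b)$, the variation $\eta\xi$ gives
\eqref{eq:scaled} as before, with $P=w\,\xi^{\top}L_{vv}\xi$ and
$P,Q,R\in L^1(a',b)$. Extend these three functions by zero. In place of
dominated convergence, use the standard theorem on approximate identities
\cite[Theorem~8.15]{Folland}: if $F\in L^1(\mathbb{R})$ and $K$ is measurable
with $|K(t)|\le C(1+|t|)^{-2}$, then
\[
\lim_{h\to0^+}\int_{\mathbb{R}}F(c+ht)K(t)\,dt=F(c)\int_{\mathbb{R}}K(t)\,dt
\]
for almost every $c$. By \eqref{eq:tail} it applies to $K=g^2$, $\varphi g$
and $\varphi^2$, so $P\ge0$ almost everywhere in $(a',b)$. As $\mathbb{Q}^n$
is countable and dense, and $a'$ is arbitrary, the claim follows. Costs or
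constraints depending on $(y(a),y(b))$ make no difference, because the
variation does not move the endpoints.
\end{remark}

\begin{remark}
\label{rem:every}
In Remark~\ref{rem:ae}, suppose that $n=1$ and that $v^*$ exists at every
point of $I$. Then \eqref{eq:Legendre} holds on all of $I$, even if $v^*$ is
discontinuous. By \eqref{eq:RL}, $v^*$ is an ordinary derivative, so the
Denjoy--Clarkson theorem \cite{Clarkson} applies: if $F$ is differentiable
throughout a nondegenerate interval, the set where $F'$ lies in a given open
interval is empty or has positive measure. If \eqref{eq:Legendre} failed at
$x_0$, we would have $L_{vv}(x,y^*(x),v)<0$ for all $x$ near $x_0$ and $v$
near $v^*(x_0)$. Then \eqref{eq:Legendre} would fail on a set of positive
measure, contrary to Remark~\ref{rem:ae}.
\end{remark}


\section{An Example with a Singular Derivative}
\label{sec:4}

Take $\alpha=1/2$ and $\lambda\in\mathbb{R}$, and consider
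\[
J[y]=\int_0^1\left[\lambda\,(y-1)^2
+(1-2x)\Bigl(\pi x\,\bigl({}_0D_x^{1/2}y\bigr)^2-1\Bigr)^2\right]dx,
\qquad y(0)=y(1)=1 .
\]
The function $y^*\equiv1$ has $v^*(x)=1/\sqrt{\pi x}$, which is continuous on
$(0,1]$ and unbounded. The functions $L$, $L_y$ and $L_v$ all vanish along
$y^*$, so $y^*$ is admissible and the Euler--Lagrange equation cannot
exclude it. However,
\[
L_{vv}\bigl(x,y^*(x),v^*(x)\bigr)=8\pi x\,(1-2x)
\]
takes both signs in $(0,1]$. By Theorem~\ref{thm:main}, $y^*$ is neither a
weak relative minimizer nor a weak relative maximizer, whatever the value
of $\lambda$.


\section{Conclusions}
\label{sec:5}

A variation and its fractional derivative cannot both be localized, but the
Legendre condition does not require them to be. It is enough that the
derivative commutes with translations, is homogeneous of positive degree
under dilations, and sends one bump function to a nonzero square integrable
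function. The tail omitted in \cite{LT} is not negligible: by
\eqref{eq:tail} it accounts for a fixed positive share of
$\int_0^\infty g^2\,dt$. In the limit, however, it is multiplied by the same
number $P(c)$ as the rest of the integral. Keeping it reduces the proof to a
single passage to the limit, and shows that minimality under smooth,
compactly supported variations already forces the Legendre condition.


\end{document}
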